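\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\Sol}{Sol}
\newcommand{\Solw}{\operatorname{Sol}^{\mathrm w}}
\newcommand{\R}{\mathbb R}

\title{Disconnectedness of weak Pareto sets of quasi-convex problems:\\ An exact criterion and its dimensional threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine the dimensions in which connectedness of solution sets in vector optimization can be characterized by a sentence of first-order logic over the reals. Consider $m$ continuous quasi-convex objective functions on a closed convex, possibly unbounded, subset of $\R^n$. For $\min\{m,n\}\le 2$, we prove that the weak Pareto solution set is disconnected if and only if it is the union of two nonempty closed sets with disjoint convex hulls, and this yields such a sentence. For $\min\{m,n\}\ge 3$, we prove that no such sentence exists, even for unconstrained convex semi-algebraic problems with Lipschitz gradients. The same threshold holds for Pareto solution sets of convex problems. The negative result also holds for linear fractional problems over polyhedra when $m\ge3$ and $n\ge4$.
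\end{abstract}

\noindent\textbf{Keywords} Set-valued mapping $\cdot$ closed graph $\cdot$ disconnectedness $\cdot$ vector optimization $\cdot$ quasi-convex function $\cdot$ definability

\smallskip
\noindent\textbf{Mathematics Subject Classification} 90C29 $\cdot$ 54C60 $\cdot$ 90C32 $\cdot$ 03C64

\section{Introduction}

Connectedness of solution sets is one of the oldest structural questions in vector optimization; see \cite[Chapter~6]{Luc}. The standard tool is the theorem of Naccache \cite{Nac}, Warburton \cite{War} and Hiriart-Urruty \cite{HU}: an upper semi-continuous mapping with nonempty connected values preserves connectedness. It implies that the weak Pareto solution set of a continuous quasi-convex problem on a compact convex set is connected \cite{War}.

On unbounded feasible sets this conclusion fails \cite{War}, and two kinds of results are available. Results of the first kind describe what happens when it fails. Hoa et al.\ \cite{HHPY} and Hieu, K\"obis, K\"obis and Schm\"olling \cite{HKKS} gave conditions under which all components of a disconnected solution set are unbounded; the latter paper derives them from a study of set-valued mappings having closed graphs. Results of the second kind are sufficient conditions for connectedness. For instance, Hieu \cite{Hieu26} recently proved that convex polynomial problems have connected weak Pareto solution sets. These results do not characterize connectedness. Even the existence of a convex problem with a disconnected weak Pareto solution set is left open in \cite[Remark~6.1]{HKKS} and \cite{Hieu26}.

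Our aim is to find a necessary and sufficient condition wherever one of the usual logical form exists. Boundedness, coercivity, semi-continuity of a solution mapping, closedness of its domain, and conditions on recession cones or subdifferentials can all be written in terms of the data with finitely many quantifiers over real numbers. We call such conditions \emph{elementary}.

The first part of the paper concerns set-valued mappings. Theorem~\ref{thm:line} characterizes connectedness of the graph of a mapping of one real parameter having closed graph and connected values. No semi-continuity is assumed. Theorem~\ref{thm:plane} treats certain mappings in the plane whose domains are unions of rays. It shows that if the complement of the domain is disconnected, then it has a \emph{convex splitting}, that is, a partition into two nonempty closed parts with disjoint convex hulls.

The second part deals with $m$ continuous quasi-convex objective functions on a closed convex subset of $\R^n$. Our main result, Theorem~\ref{thm:main}, is a dichotomy. If $\min\{m,n\}\le2$, then the weak Pareto solution set is disconnected exactly when it has a convex splitting, and this gives an elementary criterion. If $\min\{m,n\}\ge3$, then no elementary condition is equivalent to connectedness. This remains so for unconstrained convex semi-algebraic problems with Lipschitz gradients in which all weighted-sum and weighted-maximum scalarizations are solvable. The same dichotomy holds for Pareto solution sets of convex problems. Theorem~\ref{thm:lf} extends the negative half to linear fractional problems over polyhedra with $m\ge3$ and $n\ge4$.

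The negative results use a theorem of Benedikt et al.\ \cite{BDLW} from database theory, and the idea of Grumbach and Su \cite{GS} of encoding a comparison of cardinalities in the connectedness of a figure. To bring these into convex optimization, we show in Theorem~\ref{thm:real} that the epigraph of any nonnegative lower semi-continuous function on a simplex is the solution set of a convex problem. In particular, the question from \cite{HKKS,Hieu26} has a positive answer.

Section~\ref{sec:pre} fixes the terminology and recalls the results we need. Sections~\ref{sec:line} and \ref{sec:plane} contain the two theorems on set-valued mappings. The positive half of the dichotomy is proved in Section~\ref{sec:low} and the negative half in Section~\ref{sec:high}.

\section{Preliminaries}\label{sec:pre}

For a set-valued mapping $\Psi:X\rightrightarrows\R^n$, we write $\dom\Psi$, $\gph\Psi$ and $\Psi^{-1}$ for its domain, graph and inverse, and $\Psi(U)$ for the image of $U\subseteq X$. The mapping has \emph{closed graph} if $\gph\Psi$ is closed in $X\times\R^n$. The empty set counts as connected. The relations $\le$ and $<$ between vectors are understood in every coordinate.

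A \emph{convex splitting} of $Y\subseteq\R^n$ is a pair of nonempty sets $Y^-,Y^+$, both closed in $Y$, with
\[
Y=Y^-\cup Y^+,\qquad \conv Y^-\cap\conv Y^+=\emptyset .
\]
It \emph{separates} two points if one lies in $Y^-$ and the other in $Y^+$. A set having a convex splitting is disconnected. A circle together with its center shows that the converse is false.

A nonzero vector is \emph{lexicographically negative} (\emph{positive}) if its first nonzero coordinate is negative (positive). The following separation lemma is known; compare \cite{MS}.

\begin{lemma}\label{lm:lex}
For disjoint convex sets $C^-,C^+\subseteq\R^n$, there is an affine map $\ell:\R^n\to\R^{n+1}$ that is lexicographically negative on $C^-$ and lexicographically positive on $C^+$.
\end{lemma}

\begin{proof}
Start with $M_0=\R^n$. Suppose that the affine subspace $M_j$ meets both sets. Choose an affine function $\ell_j$, nonconstant on $M_j$, with $\ell_j\le0$ on $C^-\cap M_j$ and $\ell_j\ge0$ on $C^+\cap M_j$, and put $M_{j+1}=M_j\cap\{\ell_j=0\}$. The dimension drops at each step, so for some $j\le n$ the subspace $M_j$ misses $C^-$ or $C^+$. Take $\ell_j=1$ or $\ell_j=-1$, respectively, and let the remaining coordinates be zero.
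\end{proof}

An \emph{elementary formula} in sets $X_1,\dots,X_r$ is a formula of first-order logic over the real field with a predicate for each $X_j$. Thus it is built from polynomial equations and inequalities and from statements ``$x\in X_j$'', using finitely many logical connectives and quantifiers over real variables. A formula without free variables is a \emph{sentence}.

Closures, projections and infima are defined by elementary formulas, and so are convex hulls, by Carath\'eodory's theorem. Substituting an elementary definition of $X_j$ into an elementary formula gives an elementary formula. By the Tarski--Seidenberg theorem, an elementary formula in semi-algebraic sets defines a semi-algebraic set.

\begin{theorem}[Benedikt, Dong, Libkin and Wong \cite{BDLW}]\label{thm:bdlw}
There is no elementary sentence in $A$ and $B$ which, for all finite sets $A,B\subseteq(0,1)$, is true if and only if $|A|\le|B|$.
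\end{theorem}

This is a standard consequence of the collapse theorem of \cite{BDLW}. That theorem says that an elementary sentence about finite subsets of $\R$ whose truth depends only on their order type is equivalent to a sentence that uses only the order and quantifies only over those finite sets. A sentence of the latter kind with $k$ quantifiers has the same truth value for all pairs with $\max A<\min B$ and $|A|,|B|>2^k$; see \cite[Chapters~3 and 13]{Lib}. A semi-algebraic bijection from $\R$ onto $(0,1)$ gives the version stated above.

\section{Set-valued mappings having one real parameter}\label{sec:line}

In this section, $I\subseteq\R$ is an interval and $\Psi:I\rightrightarrows\R^n$ has \emph{closed graph} and \emph{connected values}. The values may be empty or unbounded. For $J\subseteq I$ and $t\in I$, put
\[
G(J)=\gph\Psi\cap(J\times\R^n),\qquad \mu(t)=\inf\{\|x\|:x\in\Psi(t)\}\in[0,+\infty].
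\]
A \emph{break} of $\Psi$ is a partition of $I$ into a left interval $I^-$ and a right interval $I^+$ such that $G(I^-)$ and $G(I^+)$ are nonempty and closed in $\gph\Psi$.

The next theorem is a set-valued counterpart of the criterion of Young, Kuratowski and Sierpi\'nski for a function of the first Baire class to have a connected graph \cite[Chapter~II]{Bru}. The category argument is modeled on that theory.

\begin{theorem}\label{thm:line}
For $a<b$ in $\dom\Psi$, the following statements are equivalent:
\begin{itemize}
\item[\rm(i)] $G([a,b])$ is connected;
\item[\rm(ii)] no break of $\Psi$ satisfies $a\in I^-$ and $b\in I^+$;
\item[\rm(iii)] one has
\begin{equation}\label{eq:C}
\liminf_{t\downarrow c}\mu(t)<+\infty\ \text{ for all }c\in[a,b),\qquad
\liminf_{t\uparrow c}\mu(t)<+\infty\ \text{ for all }c\in(a,b].
\end{equation}
\end{itemize}
Consequently, $\gph\Psi$ is disconnected if and only if $\Psi$ has a break.
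\end{theorem}

\begin{proof}
Clearly (i) implies (ii). Suppose that $\mu(t)\to+\infty$ as $t\downarrow c$ for some $c\in[a,b)$. Then no sequence in $G(I\cap(c,+\infty))$ converges to a point over $c$. Hence $I^-=I\cap(-\infty,c]$ and $I^+=I\cap(c,+\infty)$ form a break with $a\in I^-$ and $b\in I^+$. Left limits are treated symmetrically, so (ii) implies (iii).

Assume (iii). Closedness of the graph gives $[a,b]\subseteq\dom\Psi$. Suppose that $G([a,b])$ is the union of disjoint nonempty closed sets $G_1,G_2$. Since the values of $\Psi$ are connected, the projections $T_1,T_2$ of these sets form a partition of $[a,b]$. Each $T_i$ is a countable union of compact sets, because $G_i$ is. Moreover,
\begin{equation}\label{eq:ends}
\emptyset\ne(c,c')\subseteq T_i\quad\Longrightarrow\quad c,c'\in T_i .
\end{equation}
Indeed, \eqref{eq:C} provides a bounded sequence $(t_k,x_k)\in G_i$ with $t_k\downarrow c$, and a cluster point of it belongs to $G_i$. The same argument applies to $c'$.

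The compact set $Z=\cl T_1\cap\cl T_2$ is nonempty because $[a,b]$ is connected. By Baire's theorem applied to $Z$, there is an open interval $V$ such that $V\cap Z$ is nonempty and contained in one of the sets $T_i$, say $T_1$. Fix $z\in V\cap Z$, and let $t\in (V\cap[a,b])\setminus Z$. Let $c$ be the point of $Z$ nearest to $t$ in the closed interval with endpoints $t$ and $z$. Then $c\in V\cap Z\subseteq T_1$. The interval from $t$ to $c$, with $c$ removed, misses $Z$ and therefore lies in a single set $T_j$. By \eqref{eq:ends} we have $c\in T_j$, so $j=1$ and $t\in T_1$. Thus $V\cap T_2=\emptyset$, contrary to $z\in\cl T_2$. This proves (i).

Finally, if $\Psi$ has no break, then any two points of its graph lie in a connected set $G([a,b])$ with $a\le b$. The converse is immediate.
\end{proof}

\begin{corollary}\label{cor:image}
Assume in addition that $I$ is compact and $\Psi^{-1}$ has connected values. Then $\Psi(I)$ is connected if and only if \eqref{eq:C} holds for all $a<b$ in $\dom\Psi$.
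\end{corollary}

\begin{proof}
If the condition holds, then the graph is connected, and so is its projection $\Psi(I)$. Otherwise there is a break. The nonempty sets $\Psi(I^-)$ and $\Psi(I^+)$ are closed because $I$ is compact. They are disjoint, since for a common point $x$ the connected set $\Psi^{-1}(x)\times\{x\}$ would meet both $G(I^-)$ and $G(I^+)$.
\end{proof}

\begin{example}\label{ex:jump}
Let $I=[0,1]$ and $\Psi(0)=\R_+$. If $\Psi(t)=[1/t,+\infty)$ for $t>0$, then $\Psi$ has a break although its domain is all of $I$. If instead $\Psi(t)=[t^{-1}|\sin t^{-1}|,+\infty)$ for $t>0$, then the graph is connected although $\mu$ is unbounded near $0$. Hence the lower limits in \eqref{eq:C} cannot be replaced by upper limits.
\end{example}

\section{Set-valued mappings having planar domains}\label{sec:plane}

We now consider a mapping $D:\R^2\rightrightarrows\R^2$ with the following properties:
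\begin{itemize}
\item[(D1)] for every $p$, the set $D(p)$ is convex and does not contain $p$;
\item[(D2)] for every $q$, the set $D^{-1}(q)$ is open;
\item[(D3)] if $q\in D(p)$, then $p+s(p-q)\in\dom D$ for all $s\ge0$.
\end{itemize}
In the application, $D(p)$ will be the set of points strictly better than $p$. Put $\Omega=\dom D$ and $W=\R^2\setminus\Omega$. By (D2), $W$ is closed.

\begin{lemma}\label{lm:rays}
There is a continuous field of unit vectors $v$ on $\Omega$ such that, for every $p\in\Omega$, the ray $R(p)=p+\R_+v(p)$ misses $W$.
\end{lemma}

\begin{proof}
We use Browder's selection argument \cite{Bro}. Take a locally finite partition of unity $\{\varphi_j\}$ on $\Omega$ and points $q_j$ such that the support of $\varphi_j$ lies in $D^{-1}(q_j)$. The map $q(p)=\sum_j\varphi_j(p)q_j$ is continuous, and (D1) gives $q(p)\in D(p)$ and $q(p)\ne p$. By (D3), the field $v(p)=(p-q(p))/\|p-q(p)\|$ has the required property.
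\end{proof}

\begin{theorem}\label{thm:plane}
Let $W$ be the union of disjoint closed sets $W_1,W_2$, and let $x_1\in W_1$ and $x_2\in W_2$. Then $W$ has a convex splitting that separates $x_1$ and $x_2$.
\end{theorem}

\begin{proof}
Let $\sigma$ be the segment $[x_1,x_2]$ and $L$ the line containing it. We shall find a continuous family of rays that cross $\sigma$ and whose origins tend to infinity.

\emph{Step 1: rays meeting $\sigma$.} For $p\in\Omega\setminus\sigma$, put $\chi(p)=1$ if $R(p)$ meets $\sigma$, and $\chi(p)=0$ otherwise. No ray $R(p)$ contains $x_1$ or $x_2$. Hence, if $\chi(p)=1$, then $p\notin L$ and $R(p)$ crosses $\sigma$ transversally at a point other than an endpoint. This persists under small changes of $p$. So does the condition $\chi(p)=0$, because $\sigma$ is compact. Thus $\chi$ is locally constant on $\Omega\setminus\sigma$.

If $p_0\in\Omega\cap\sigma$, then $v(p_0)$ is not parallel to $L$, since otherwise $R(p_0)$ would contain $x_1$ or $x_2$. Therefore, near $p_0$, we have $\chi=0$ on the side of $L$ into which $v(p_0)$ points, and $\chi=1$ on the other side.

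\emph{Step 2: a curve tending to infinity.} Choose a $C^\infty$ function $\varphi:\R^2\to[0,1]$ equal to $0$ on $W_1$ and to $1$ on $W_2$. By Sard's theorem, some $c\in(0,1)$ is a regular value of both $\varphi$ and $\varphi|_L$. Then $\varphi^{-1}(c)$ is a smooth one-dimensional manifold, closed in $\R^2$ and contained in $\Omega$. It crosses $\sigma$ transversally at finitely many points. Their number is odd because $\varphi(x_1)<c<\varphi(x_2)$.

Some component $\Gamma$ of $\varphi^{-1}(c)$ therefore crosses $\sigma$ an odd number of times. By Step~1, the value of $\chi$ along $\Gamma$ changes at these crossings and nowhere else. Hence $\Gamma$ is not a circle. It is thus a closed subset of $\R^2$ homeomorphic to $\R$, and $\chi=1$ on one of its two ends. We obtain a continuous curve $\gamma:\R_+\to\Omega\setminus\sigma$ with
\[
\chi(\gamma(s))=1\ \text{ for all }s\ge0,\qquad \|\gamma(s)\|\to+\infty\ \text{ as }s\to+\infty.
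\]

\emph{Step 3: the splitting.} Consider the affine functions
\[
\lambda_s(x)=\det\big(v(\gamma(s)),\,x-\gamma(s)\big).
\]
Let $U$ be a closed disc containing $\sigma$, and choose $s_U$ with $\gamma(s)\notin U$ for $s\ge s_U$. For such $s$, the chord $U\cap\{\lambda_s=0\}$ meets the ray $R(\gamma(s))$ and does not contain its origin. So the chord lies in the ray and misses $W$. Consequently, for each $x\in W\cap U$, the continuous function $s\mapsto\lambda_s(x)$ has a constant nonzero sign on $[s_U,+\infty)$.

Let $W^+$ and $W^-$ consist of the points of $W$ for which this eventual sign is positive and negative, respectively. These sets partition $W$, and for every disc $U$ as above,
\[
W^\pm\cap U=W\cap U\cap\{\pm\lambda_{s_U}\ge0\}=W\cap U\cap\{\pm\lambda_{s_U}>0\}.
\]
The first equality shows that $W^+$ and $W^-$ are closed. The second shows that any finite subset of $W^+$ is strictly separated by a line from any finite subset of $W^-$, so their convex hulls are disjoint. Finally, $x_1$ and $x_2$ lie on opposite sides of each line $\{\lambda_s=0\}$, and hence in different parts.
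\end{proof}

\section{Application to problems with two objectives or two variables}\label{sec:low}

A \emph{problem of size} $(m,n)$ consists of a nonempty closed convex set $K\subseteq\R^n$ and a continuous map $f=(f_1,\dots,f_m):K\to\R^m$ to be minimized. It is \emph{convex} if all $f_i$ are convex, and \emph{quasi-convex} if all sublevel sets of all $f_i$ are convex.

A point $x'\in K$ \emph{dominates} $x\in K$ if $f(x')\le f(x)$ and $f(x')\ne f(x)$. It \emph{strictly dominates} $x$ if $f(x')<f(x)$. The Pareto solution set $\Sol(K,f)$ consists of the points of $K$ that are not dominated. The weak Pareto solution set $\Solw(K,f)$ consists of those that are not strictly dominated, and it is closed.

Let $\Delta$ be the standard simplex in $\R^m$. As in \cite{HKKS}, we put, for $\xi\in\Delta$,
\[
\Theta_1(\xi)=\operatorname*{argmin}_{x\in K}\ \sum_i\xi_if_i(x),\qquad
\Theta_2(\xi)=\operatorname*{argmin}_{x\in K}\ \max_i\xi_if_i(x).
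\]
Both mappings have closed graphs. If all $f_i$ are nonnegative, then $\Theta_2(\Delta)=\Solw(K,f)$ by \cite[Theorem~5.1]{HKKS}. For quasi-convex problems, nonnegativity is no restriction: replacing $f_i$ by $e^{f_i}$ preserves quasi-convexity and both solution sets.

\subsection{Weak Pareto solutions of quasi-convex problems}

\begin{theorem}\label{thm:m2}
Let $m=2$, let $f_1,f_2$ be quasi-convex and nonnegative, and put $\Psi(t)=\Theta_2(1-t,t)$ for $t\in[0,1]$. For $x\in\Psi(a)$ and $x'\in\Psi(b)$ with $a<b$, the following statements are equivalent:
\begin{itemize}
\item[\rm(i)] condition \eqref{eq:C} holds;
\item[\rm(ii)] $x$ and $x'$ belong to the same component of $\Solw(K,f)$;
\item[\rm(iii)] no convex splitting of $\Solw(K,f)$ separates $x$ and $x'$.
\end{itemize}
In particular, if $\Solw(K,f)$ is disconnected, then it has a convex splitting, and its components have pairwise disjoint convex hulls.
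\end{theorem}

\begin{proof}
Let $\nu(t)=\inf_K\max\{(1-t)f_1,tf_2\}$, and put
\[
y_1(t)=\frac{\nu(t)}{1-t}\quad(t<1),\qquad y_2(t)=\frac{\nu(t)}{t}\quad(t>0),\qquad y_1(1)=y_2(0)=+\infty .
\]
Since $y_1(t)=\inf_K\max\{f_1,\frac t{1-t}f_2\}$ for $t<1$, the function $y_1$ is nondecreasing. Likewise, $y_2$ is nonincreasing. Moreover,
\begin{equation}\label{eq:level}
\Psi(t)=\{p\in K: f_1(p)\le y_1(t),\ f_2(p)\le y_2(t)\}.
\end{equation}
Thus $\Psi$ has convex values, and Theorem~\ref{thm:line} shows that (i) implies (ii). Clearly (ii) implies (iii).

Suppose that (i) fails. Then $\Psi$ has a break with $a\in I^-$ and $b\in I^+$. The sets $\Psi(I^-)$ and $\Psi(I^+)$ cover $\Solw(K,f)$, and they are closed because $[0,1]$ is compact. Assume that their convex hulls have a common point $p$. By quasi-convexity and \eqref{eq:level}, there are $s\in I^-$ and $t\in I^+$ with $f_1(p)\le y_1(s)$ and $f_2(p)\le y_2(t)$. Monotonicity of $y_1$ and $y_2$ gives $[s,t]\times\{p\}\subseteq\gph\Psi$. This segment meets both $G(I^-)$ and $G(I^+)$, which is impossible. Hence (iii) fails.

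The last assertion follows because points in different components cannot lie in the same value of $\Psi$, and each component lies in one part of any convex splitting.
\end{proof}

With two variables, the number of objectives is arbitrary.

\begin{theorem}\label{thm:n2}
For a quasi-convex problem with $n=2$, the set $\Solw(K,f)$ is disconnected if and only if it has a convex splitting.
\end{theorem}

\begin{proof}
Extend each $f_i$ by $+\infty$ outside $K$. The extensions are quasi-convex and lower semi-continuous on $\R^2$. Put
\[
D(p)=\{q\in\R^2: f(q)<f(p)\}.
\]
Then $D(p)=K$ for $p\notin K$, so $\R^2\setminus\dom D=\Solw(K,f)$. Property (D1) follows from quasi-convexity, and (D2) from lower semi-continuity. Let $q\in D(p)$ and $p'=p+s(p-q)$ with $s\ge0$. Since $p\in[q,p']$, we have
\[
f_i(q)<f_i(p)\le\max\{f_i(q),f_i(p')\}\quad\text{for all }i.
\]
Hence $q\in D(p')$, which proves (D3). Theorem~\ref{thm:plane} now applies.
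\end{proof}

\begin{remark}
The results of Sections~\ref{sec:line} and \ref{sec:plane} also apply to weak Pareto solutions of vector variational inequalities with continuous monotone operators $F_1,\dots,F_m$, as studied in \cite{Hieu21}. For $m=2$, the basic multifunction of \cite{Hieu21} has closed graph, convex values and convex inverse values, so Corollary~\ref{cor:image} characterizes connectedness. For $n=2$, take $D(p)=\{q\in K:\langle F_i(p),q-p\rangle<0\text{ for all }i\}$ on $K$ and $D(p)=K$ outside $K$. Property (D3) then follows from monotonicity.
\end{remark}

\subsection{Pareto solutions of convex problems}

\begin{theorem}\label{thm:pareto}
For a convex problem with $m=2$ or $n=2$, the set $\Sol(K,f)$ is disconnected if and only if it has a convex splitting.
\end{theorem}

\begin{proof}
Assume that $Y=\Sol(K,f)$ is disconnected.

\emph{The case $m=2$.} We first check that $Y$ is closed. Suppose that points $x_k\in Y$ converge to a point $x$ dominated by $x'$, say with $f_2(x')<f_2(x)$. For some $k$ we have $f_2(x')<f_2(x_k)$, and therefore $f_1(x_k)<f_1(x')$. A point of the open segment $(x',x_k)$ close to $x'$ then strictly dominates $x$. It also strictly dominates $x_j$ for large $j$, a contradiction.

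Put $\Psi(t)=\{x\in Y:f_1(x)=t\}$ for $t\in\R$. If $x\in\Psi(t)$, then $\Psi(t)=\{p\in K:f(p)\le f(x)\}$, which is convex. The graph of $\Psi$ is closed and projects homeomorphically onto $Y$. By Theorem~\ref{thm:line}, $\Psi$ has a break, and the sets $\Psi(I^\pm)$ are nonempty and closed. If $p$ belonged to both of their convex hulls, there would be $x\in\Psi(I^-)$ and $x'\in\Psi(I^+)$ with $f_1(p)\le f_1(x)$ and $f_2(p)\le f_2(x')$. Since $f_1(x)<f_1(x')$ and $x'\in Y$, we have $f_2(x')<f_2(x)$. So $p$ would dominate $x$, which is impossible.

\emph{The case $n=2$.} Put $K_y=\{x\in K:f(x)\le y\}$. Whenever this set is nonempty, $Y\cap K_y=\Sol(K_y,f)$. If it is also compact, then $f(Y\cap K_y)$ is connected by Naccache's theorem \cite{Nac}. The restriction of $f$ to $Y\cap K_y$ is then a closed map onto this set with convex fibers, so $Y\cap K_y$ is connected. Any two points of $Y$ lie in a common set $K_y$. Hence some $K_y$ is unbounded.

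Let $d\neq0$ be a recession direction of such a set. By \cite[Theorems~8.3 and 8.6]{Roc}, we have $K+\R_+d\subseteq K$, and every $f_i$ is nonincreasing in the direction $d$. Choose coordinates $x=(t,z)$ with $d=(0,1)$, and put
\[
E=\{x\in K: f(x+sd)=f(x)\text{ for all }s\ge0\}.
\]
This set is closed and contains $Y$, and its vertical sections are intervals. If $x\in E$, then $f(x)\le f(x'')$ for every $x''\in K$ on the same vertical line.

Let $I$ be the convex hull of the projection of $Y$ to the $t$-axis. We claim that $Y=E\cap(I\times\R)$. Suppose that $x=(t,z)\in E$ with $t\in I$ is dominated by $x'=(t',z')$. Then $t'\ne t$, say $t'>t$. Choose $x^0=(t^0,z^0)\in Y$ with $t^0\le t$, and write $t=(1-\lambda)t^0+\lambda t'$ with $\lambda\in[0,1)$. Then
\[
f(x)\le f\big((1-\lambda)x^0+\lambda x'\big)\le(1-\lambda)f(x^0)+\lambda f(x).
\]
Hence $f(x)\le f(x^0)$, and $x'$ dominates $x^0$. This contradiction proves the claim.

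Thus $Y$ is the graph of a mapping $I\rightrightarrows\R$ having closed graph and connected values. Theorem~\ref{thm:line} gives a break. The two corresponding parts of $Y$ lie in the disjoint convex sets $I^\pm\times\R$.
\end{proof}

\begin{example}\label{ex:convex}
On $K=\R^2$, consider the convex functions
\[
f_1(t,z)=\max\{t^2,e^{-z}\}+2t,\qquad f_2(t,z)=\max\{t^2,e^{-z}\}-2t .
\]
With $\lambda=\xi_2-\xi_1\in[-1,1]$, the weighted sum is $\max\{t^2,e^{-z}\}-2\lambda t$. Its infimum is $-\lambda^2$, attained exactly where $t=\lambda$ and $e^{-z}\le\lambda^2$. Since $\Solw(K,f)=\Theta_1(\Delta)$ for convex problems,
\[
\Solw(K,f)=\{(t,z):e^{-z}\le t^2\le1\}.
\]
As $f$ is constant on each set $\Theta_1(\xi)$, this is also $\Sol(K,f)$. It has two components, one in each of the half-planes $t<0$ and $t>0$. This is an explicit example of the kind asked for in \cite[Remark~6.1]{HKKS}.
\end{example}

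\section{Problems with at least three objectives and three variables}\label{sec:high}

Let $\mathcal P$ be a class of problems of a fixed size $(m,n)$. An \emph{elementary criterion for $\Solw$ on $\mathcal P$} is an elementary sentence in the set
\[
\gph f=\{(x,y):x\in K,\ y=f(x)\}
\]
which, for every problem in $\mathcal P$, is true if and only if $\Solw(K,f)$ is connected. Elementary criteria for $\Sol$ are defined in the same way. The feasible set, both solution sets, and the graphs and domains of $\Theta_1$ and $\Theta_2$ have elementary definitions in $\gph f$, so a criterion may refer to any of them.

\subsection{Convex problems with prescribed solution sets}

\begin{theorem}\label{thm:real}
Let $\Sigma\subseteq\R^k$ be a simplex with vertices $v_1,\dots,v_{k+1}$, let $\rho:\Sigma\to[0,+\infty]$ be lower semi-continuous, and put
\[
S=\{(t,z)\in\Sigma\times\R: z\ge\rho(t)\}.
\]
There are nonnegative convex functions $f_1,\dots,f_{k+1}$ on $K=\R^{k+1}$ with Lipschitz gradients such that
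\[
\Sol(K,f)=\Solw(K,f)=S.
\]
The set $\gph f$ is defined by an elementary formula in $S$ that does not depend on $\rho$. If $\rho$ is finite, then $\dom\Theta_1=\dom\Theta_2=\Delta$.
\end{theorem}

\begin{proof}
On $\Sigma\times\R_+$, put $\varepsilon(t,z)=0$ for $(t,z)\in S$ and $\varepsilon(t,z)=1/(1+z)$ otherwise. Define
\begin{equation}\label{eq:hull}
C=\cl\conv\big\{(t,z,\|t\|^2+\varepsilon(t,z)):t\in\Sigma,\ z\ge0\big\}.
\end{equation}
Every $(t',z',w')\in C$ satisfies $t'\in\Sigma$, $z'\ge0$ and $w'\ge\|t'\|^2$, and $w'$ is bounded on $C$. We claim that
\begin{equation}\label{eq:contact}
(t,z,\|t\|^2)\in C\quad\Longleftrightarrow\quad(t,z)\in S .
\end{equation}
The implication from right to left is clear. For the converse, let $t\in\Sigma$ and $0\le z<\rho(t)$. Choose $\delta>0$ such that $\rho(t')>z+\delta$ whenever $t'\in\Sigma$ and $\|t'-t\|\le\delta$, and put
\[
\eta=\frac{\min\{\delta^2,\,1/(1+z+\delta)\}}{z+\delta}.
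\]
Each generating point $(t',z',w')$ in \eqref{eq:hull} satisfies
\begin{equation}\label{eq:minor}
w'-2\langle t,t'\rangle+\|t\|^2\ \ge\ \eta\,(z+\delta-z').
\end{equation}
Indeed, the left side equals $\|t'-t\|^2+\varepsilon(t',z')\ge0$, which settles the case $z'\ge z+\delta$. If $z'<z+\delta$, then either $\|t'-t\|>\delta$ or $(t',z')\notin S$, so the left side is at least $\eta(z+\delta)$. Being affine, inequality \eqref{eq:minor} holds on all of $C$. It fails at $(t,z,\|t\|^2)$, and \eqref{eq:contact} follows.

For $(t,z)\in\R^{k}\times\R$, put
\[
h(t,z)=\tfrac12\min_{(t',z',w')\in C}\big\{w'+\|2t-t'\|^2+(z-z')^2\big\}.
\]
This is the Moreau envelope, evaluated at $(2t,z)$, of the proper closed convex function $(t',z')\mapsto\frac12\inf\{w':(t',z',w')\in C\}$. Hence the minimum is attained, and $h$ is convex with Lipschitz gradient \cite{Mor}. The expression in braces equals
\[
2\|t\|^2+\big(w'-\|t'\|^2\big)+2\|t'-t\|^2+(z-z')^2 .
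\]
Therefore $e(t,z)=h(t,z)-\|t\|^2$ is nonnegative, and by \eqref{eq:contact} it vanishes exactly on $S$. Also $e(t,z)\le1/(1+z)$ on $\Sigma\times\R_+$. We define
\[
f_i(t,z)=h(t,z)-2\langle v_i,t\rangle+\|v_i\|^2=\|t-v_i\|^2+e(t,z).
\]
These functions are nonnegative and convex with Lipschitz gradients. Every step of their construction from $S$ is given by a fixed elementary formula.

Let $(t,z)\notin S$, and let $\bar t$ be the point of $\Sigma$ nearest to $t$. Then $\|\bar t-v_i\|\le\|t-v_i\|$ for all $i$, and $e(\bar t,\bar z)<e(t,z)$ for large $\bar z$. So $(t,z)$ is strictly dominated.

Next, let $(t,z)\in S$ and $f(t',z')\le f(t,z)$. Write $t=\sum_i\xi_iv_i$ with $\xi\in\Delta$. Then
\[
0\ge\sum_i\xi_i\big(f_i(t',z')-f_i(t,z)\big)=\|t'-t\|^2+e(t',z').
\]
Hence $t'=t$ and $e(t',z')=0$, so $f(t',z')=f(t,z)$. Thus both solution sets equal $S$.

If $\rho$ is finite, then $f(S)=\{(\|t-v_i\|^2)_i:t\in\Sigma\}$ is compact, and $f(\bar t,\rho(\bar t))\le f(t,z)$ for every $(t,z)$. Both scalarizations therefore attain their minima for every weight.
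\end{proof}

\begin{example}
Both graphs in Example~\ref{ex:jump} are solution sets of convex problems of size $(2,2)$. For $k=2$, let $\rho$ be $0$ on a circle in $\Sigma$ and at its center, and $+\infty$ elsewhere. We obtain a convex problem of size $(3,3)$ whose solution set is a half-cylinder together with its axis. This set is disconnected and has no convex splitting.
\end{example}

\subsection{The threshold for elementary criteria}

Let $\mathcal C_{m,n}$ be the class of problems of size $(m,n)$ in which $K=\R^n$, all $f_i$ are nonnegative, convex and semi-algebraic with Lipschitz gradients, and $\dom\Theta_1=\dom\Theta_2=\Delta$.

\begin{theorem}\label{thm:main}
For positive integers $m$ and $n$, the following statements are equivalent:
\begin{itemize}
\item[\rm(a)] $\min\{m,n\}\le2$;
\item[\rm(b)] for every quasi-convex problem of size $(m,n)$, the set $\Solw(K,f)$ is connected or has a convex splitting;
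\item[\rm(c)] there is an elementary criterion for $\Solw$ on the class of all quasi-convex problems of size $(m,n)$;
\item[\rm(d)] there is an elementary criterion for $\Solw$ on $\mathcal C_{m,n}$.
\end{itemize}
The equivalence remains true when $\Solw$ is replaced by $\Sol$ and ``quasi-convex'' by ``convex''.
\end{theorem}

\begin{proof}
We treat both versions together and write $Y$ for the solution set in question.

(a)$\Rightarrow$(b). For $m=1$, the set $Y$ is convex. The case $n=1$ reduces to $n=2$ on replacing $K$ by $K\times\{0\}$. The remaining cases are Theorems~\ref{thm:m2}, \ref{thm:n2} and \ref{thm:pareto}.

(b)$\Rightarrow$(c). For an affine map $\ell:\R^n\to\R^{n+1}$, let $H_\ell$ be the set where $\ell$ is lexicographically negative. By (b) and Lemma~\ref{lm:lex}, $Y$ is disconnected if and only if there is an $\ell$ for which $Y\cap H_\ell$ and $Y\setminus H_\ell$ are both nonempty and closed in $Y$. Since $\ell$ is given by $(n+1)^2$ real numbers, this statement is an elementary sentence. Its negation is the required criterion.

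(c)$\Rightarrow$(d) is clear.

(d)$\Rightarrow$(a). We first exclude $m=n=3$. For positive integers $p$ and $q$, define a function on $Q=[0,p]\times[0,q]$ by
\[
\rho_{p,q}(a,b)=\begin{cases}0&\text{if }a\in\{0,p\},\\[2pt] \dfrac1{1-\operatorname{fr}(a-b)}&\text{otherwise},\end{cases}
\]
where $\operatorname{fr}(r)\in[0,1)$ is the fractional part of $r$. Its epigraph is the union of the two sets $L_a=\{a\}\times[0,q]\times\R_+$, $a\in\{0,p\}$, and the pairwise disjoint sets
\[
T_j=\Big\{(a,b,z)\in Q\times\R:\ j\le a-b<j+1,\ \ z\ge\frac1{j+1-a+b}\Big\},\qquad j=-q,\dots,p .
\]
All these sets are nonempty, closed and convex. In particular, $\rho_{p,q}$ is lower semi-continuous. The set $T_j$ meets $L_0$ exactly when $j\le0$, and it meets $L_p$ exactly when $j\ge p-q$. If $p\le q$, then every $T_j$ meets $L_0$ or $L_p$, and $T_0$ meets both. If $p>q$, then no $T_j$ meets both. Hence
\begin{equation}\label{eq:pq}
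\text{the epigraph of }\rho_{p,q}\text{ is connected}\quad\Longleftrightarrow\quad p\le q .
\end{equation}

Let $A,B\subseteq(0,1)$ be finite, and put $p=|A|+1$ and $q=|B|+1$. List $A\cup\{0,1\}$ as $\alpha_0<\dots<\alpha_p$. Let $u_A:[0,1]\to[0,p]$ be the homeomorphism that maps each $[\alpha_i,\alpha_{i+1}]$ affinely onto $[i,i+1]$, with $u_A(\alpha_i)=i$. Define $u_B$ likewise. Fix a triangle $\Sigma$ and a semi-algebraic homeomorphism $(\kappa_1,\kappa_2):\Sigma\to[0,1]^2$. Let $S_{A,B}$ be the epigraph of the finite lower semi-continuous function
\[
\rho(t)=\rho_{p,q}\big(u_A(\kappa_1(t)),\,u_B(\kappa_2(t))\big).
\]
By \eqref{eq:pq}, $S_{A,B}$ is connected if and only if $|A|\le|B|$.

The set $S_{A,B}$ is defined by a single elementary formula in $A$ and $B$, whatever their cardinalities. To see this, note that $u_A(s)\in\{0,p\}$ means $s\in\{0,1\}$. Next, $\operatorname{fr}(a-b)$ is a semi-algebraic function of $\operatorname{fr}(a)$ and $\operatorname{fr}(b)$. Finally, $\operatorname{fr}(u_A(1))=0$, and for $s<1$,
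\[
\operatorname{fr}(u_A(s))=\frac{s-\alpha}{\alpha'-\alpha},
\]
where $\alpha,\alpha'$ are the consecutive elements of $A\cup\{0,1\}$ with $\alpha\le s<\alpha'$. The same holds for $B$.

Theorem~\ref{thm:real} now gives a problem in $\mathcal C_{3,3}$ with $Y=S_{A,B}$, for which $\gph f$ is defined by a fixed elementary formula in $A$ and $B$. Substituting this formula into an elementary criterion would give a sentence equivalent to $|A|\le|B|$. This contradicts Theorem~\ref{thm:bdlw}.

For larger $m$ and $n$, repeat the objective $f_3$ as often as necessary, and add $x_4^2+\dots+x_n^2$ to every objective. The new problem belongs to $\mathcal C_{m,n}$ and has $Y=S_{A,B}\times\{0\}$, so the same contradiction arises.
\end{proof}

\begin{remark}
Two hypotheses in the literature are not stated in elementary form: connectedness of $\dom\Theta_2$ in \cite[Theorem~6.1]{HKKS}, and finiteness of the number of components in \cite{HHPY}. Both hold for every problem in $\mathcal C_{m,n}$. Allowing them as additional clauses of a criterion therefore does not change the threshold. On the other hand, Theorem~\ref{thm:main} concerns a single sentence for all problems of a given size. It does not exclude algorithms for semi-algebraic data, or conditions whose length grows with the number and degrees of the defining polynomials.
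\end{remark}

\subsection{Problems governed by linear fractional functions}

A problem is \emph{linear fractional} if $K$ is a polyhedron and each $f_i$ is a quotient of affine functions whose denominator is positive on $K$; see \cite{Yen}. Such problems are quasi-convex. The next construction uses the lifting to a paraboloid from \cite{ES} and the transformation of Charnes and Cooper \cite{CC}.

\begin{theorem}\label{thm:lf}
If $m\ge3$ and $n\ge4$, then there is no elementary criterion for $\Solw$, and none for $\Sol$, on the class of linear fractional problems of size $(m,n)$.
\end{theorem}

\begin{proof}
By repeating an objective and fixing additional variables at zero, we may assume that $m=3$ and $n=4$. Let $A,B,p,q$ be as in the previous proof. Dividing every gap of $A\cup\{0,1\}$ into three equal parts gives points $0=a_0<\dots<a_{3p}=1$. In the same way, $B$ gives points $0=b_0<\dots<b_{3q}=1$. The nodes $(a_i,b_j)$ form a rectangular grid. Call a node \emph{marked} if $i\in\{0,3p\}$ or $i\equiv j\pmod3$, and call two marked nodes \emph{adjacent} if they are corners of a common cell.

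The resulting graph is connected if and only if $p\le q$. Indeed, the columns $i=0$ and $i=3p$ and the diagonals $i-j=3r$ are connected. If $p\le q$, each diagonal meets one of the two columns, and the diagonal $i=j$ meets both. If $p>q$, no marked node has $i-j\in\{1,2\}$. Since $i-j$ changes by at most $2$ between adjacent nodes, the two columns then lie in different components.

Put $s_{ij}=1$ for marked nodes and $s_{ij}=0$ for the others. In $\R^4$, with coordinates $(t,w,s)\in\R^2\times\R\times\R$, consider
\[
P=\conv\{(a_i,b_j,a_i^2+b_j^2,s_{ij})\}_{i,j},\qquad P^+=P\cap\{s>0\}.
\]
Fix a triangle with vertices $v_1,v_2,v_3$ containing $[0,1]^2$ in its interior, and put $g_k=w-2\langle v_k,t\rangle$ for $k=1,2,3$. For a cell $c$, let $F_c$ be the convex hull of its four lifted corners.

Given $\xi\in\Delta$, let $v=\sum_k\xi_kv_k$. At the lift of a node $t$, the function $\sum_k\xi_kg_k$ equals $\|t-v\|^2-\|v\|^2$. Its minimizers on $P$ therefore form the convex hull of the lifts of the nodes nearest to $v$. These nodes are corners of one cell. If $v$ is the center of a cell $c$, then all $\xi_k$ are positive and the minimizers form exactly $F_c$. Consequently, each $F_c$ is a face of $P$, and both solution sets of the linear problem $(P,g)$ equal $\bigcup_cF_c$.

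If a point of $P^+$ is dominated, or strictly dominated, by a point of $P$, then the same is true with their midpoint, which lies in $P^+$. So both solution sets of $g$ over $P^+$ equal $\bigcup_c(F_c\cap P^+)$. The pieces of this finite union are convex and closed in $P^+$. A piece is nonempty exactly when its cell has a marked corner. Since the $F_c$ are faces, two pieces meet exactly when their cells share a marked corner. Hence the union is connected if and only if $p\le q$.

The map $(t,w,s)\mapsto(t/s,w/s,1/s)$ is a homeomorphism from $P^+$ onto
\[
K=\{x\in\R^4:\ x_4\ge1,\ (x_1,x_2,x_3,1)/x_4\in P\}.
\]
Multiplying the inequalities that define $P$ by $x_4$ shows that $K$ is a polyhedron. The functions $g_k$ become
\[
f_k(x)=\frac{x_3-2\langle v_k,(x_1,x_2)\rangle}{x_4}.
\]
Thus $\Sol(K,f)=\Solw(K,f)$, and this set is connected if and only if $|A|\le|B|$.

Each $a_i$ has the form $\alpha+r(\alpha'-\alpha)/3$, where $\alpha<\alpha'$ are consecutive in $A\cup\{0,1\}$, $r\in\{0,1,2,3\}$, and $i\equiv r\pmod3$. The same holds for the points $b_j$. Hence the lifted nodes, the polytope $P$, and finally $\gph f$ are defined by fixed elementary formulas in $A$ and $B$. An elementary criterion would again contradict Theorem~\ref{thm:bdlw}.
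\end{proof}

\section*{Perspectives and future work}

Two cases are not settled here. The first is the existence of an elementary criterion for linear fractional problems with three variables and at least three objectives. The second concerns Pareto solution sets of semi-strictly quasi-convex problems in the plane. These sets need not be closed, so Theorem~\ref{thm:plane} does not apply to them directly. It would also be of interest to find out which vector equilibrium and set optimization problems give rise to mappings satisfying (D1)--(D3).

\begin{thebibliography}{99}

\bibitem{Luc} Luc, D.T.: Theory of Vector Optimization. Springer, Berlin (1989)

\bibitem{Nac} Naccache, P.H.: Connectedness of the set of nondominated outcomes in multicriteria optimization. J. Optim. Theory Appl. \textbf{25}, 459--467 (1978)

\bibitem{War} Warburton, A.R.: Quasiconcave vector maximization: connectedness of the sets of Pareto-optimal and weak Pareto-optimal alternatives. J. Optim. Theory Appl. \textbf{40}, 537--557 (1983)

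\bibitem{HU} Hiriart-Urruty, J.-B.: Images of connected sets by semicontinuous multifunctions. J. Math. Anal. Appl. \textbf{111}, 407--422 (1985)

\bibitem{HHPY} Hoa, T.N., Huy, N.Q., Phuong, T.D., Yen, N.D.: Unbounded components in the solution sets of strictly quasiconcave vector maximization problems. J. Global Optim. \textbf{37}, 1--10 (2007)

\bibitem{HKKS} Hieu, V.T., K\"obis, E.A.S., K\"obis, M.A., Schm\"olling, P.H.: Unboundedness of the images of set-valued mappings having closed graphs: application to vector optimization. J. Global Optim. \textbf{91}, 217--234 (2025)

\bibitem{Hieu26} Hieu, V.T.: A connectedness result for convex polynomial multi-objective optimization without boundedness. arXiv:2610.01029 (2026)

\bibitem{BDLW} Benedikt, M., Dong, G., Libkin, L., Wong, L.: Relational expressive power of constraint query languages. J. ACM \textbf{45}, 1--34 (1998)

\bibitem{GS} Grumbach, S., Su, J.: Queries with arithmetical constraints. Theoret. Comput. Sci. \textbf{173}, 151--181 (1997)

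\bibitem{MS} Mart\'inez-Legaz, J.-E., Singer, I.: The structure of hemispaces in $\R^n$. Linear Algebra Appl. \textbf{110}, 117--179 (1988)

\bibitem{Lib} Libkin, L.: Elements of Finite Model Theory. Springer, Berlin (2004)

\bibitem{Bru} Bruckner, A.M.: Differentiation of Real Functions. Lecture Notes in Mathematics, vol.~659. Springer, Berlin (1978)

\bibitem{Bro} Browder, F.E.: The fixed point theory of multi-valued mappings in topological vector spaces. Math. Ann. \textbf{177}, 283--301 (1968)

\bibitem{Hieu21} Hieu, V.T.: Disconnectedness and unboundedness of the solution sets of monotone vector variational inequalities. arXiv:1804.01078 (2018)

\bibitem{Roc} Rockafellar, R.T.: Convex Analysis. Princeton University Press, Princeton (1970)

\bibitem{Mor} Moreau, J.-J.: Proximit\'e et dualit\'e dans un espace hilbertien. Bull. Soc. Math. France \textbf{93}, 273--299 (1965)

\bibitem{Yen} Yen, N.D.: Linear fractional and convex quadratic vector optimization problems. In: Ansari, Q.H., Yao, J.-C. (eds.) Recent Developments in Vector Optimization, pp.~297--328. Springer, Berlin (2012)

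\bibitem{ES} Edelsbrunner, H., Seidel, R.: Voronoi diagrams and arrangements. Discrete Comput. Geom. \textbf{1}, 25--44 (1986)

\bibitem{CC} Charnes, A., Cooper, W.W.: Programming with linear fractional functionals. Naval Res. Logist. Quart. \textbf{9}, 181--186 (1962)

\end{thebibliography}

\end{document}
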